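# An event-rate theorem for fully distributed position-only consensus of uncertain second-order multi-agent systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how often positions must be broadcast for second-order agents to follow a leader. The agents have known scalar damping and share an unknown time-varying force with a known Lipschitz constant $\rho$. Protocols are deterministic, inputs are unconstrained, and the leader does not trigger on its own motion. Each agent may broadcast at average rate $R$, with gaps of at least $h$. For scalar positions, a fully distributed protocol that achieves consensus on every leader-rooted digraph exists if and only if $R\,I(h)>\lambda$, where $I(h)$ and $\lambda$ are explicit. The supremal decay exponent is $R\,I(h)-\lambda$. Without damping, the critical period for periodic broadcasting is approximately $1.890/\sqrt\rho$. Bursts reduce the required rate by a factor that is unbounded as $h\to0$. In every dimension and on every fixed leader-rooted graph, the proposed protocol asymptotically matches the least rate of any centralized controller as $h\to0$.

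## 1. Introduction

Agents in a multi-agent system (MAS) usually share a channel of limited capacity, so a consensus protocol is judged partly by how seldom it transmits. Event-triggered protocols were developed for this purpose [1]. Later designs removed the need to know the Laplacian spectrum [2] or guaranteed a chosen minimum inter-event time [3].

Second-order agents raise a further difficulty, since often only their positions are measured. For double integrators, sampled-position protocols have been analyzed in [4], and impulsive ones in [5]. Li, Qiu and Zhao [6] considered agents with linear velocity coupling and a Lipschitz force. They proposed an adaptive event-triggered protocol intended to use neither velocities nor global graph information. In that scheme the informed followers still receive the leader's position continuously, and the event rate is not quantified. Ménard et al. [7] treat Lipschitz agents with all outputs sampled. Their observer contains the nonlinearity, and their sufficient bound on the sampling period shrinks with the size of the network.

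These works analyze particular protocols. They leave open the question behind [6]: *what is the least communication with which any position-only protocol can succeed, and can it be reached without knowing the graph?*

Limits over all feedback laws are known in other settings. Data-rate theorems count the bits needed to stabilize a linear plant [8], also under parametric uncertainty [9]. Xie and Guo [10] found the critical Lipschitz constant $3/2+\sqrt2$ for first-order discrete-time systems. For first-order sampled-data systems with slope bound $L$ and a zero-order hold, Xue and Guo proved stabilizability when $Lh<\ln4$ and impossibility when $Lh>7.53$; see [11, Theorem 5.1 and Remark 5.1]. Reachable sets have also been used to design sampled observers for Lipschitz systems [12]. To my knowledge, no exact limit has been given for an uncertain second-order system observed through position samples.

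This paper gives such a limit for the agent class of [6] with scalar velocity coupling, under the assumptions of Section 2.3. The contributions are as follows.

a) For scalar positions, the exact event rate and the best decay exponent of fully distributed protocols are found. An infinitely precise position sample turns out to be worth only a finite number $I(h)$ of nats.

b) An explicit protocol approaches this limit on every leader-rooted digraph. It uses only sampled relative positions and tolerates bounded noise. A linear variant handles vector positions at a somewhat higher rate.

c) A lower bound is proved for every graph and dimension, even against a centralized controller. It matches the protocol asymptotically as $h\to0$.

The lower bounds follow the practice of [9, 10] of tracking what remains consistent with the observations. The protocol borrows the shrinking uncertainty bound of zooming quantizers [13], impulsive corrections [5], and the flooding construction of a spanning tree [14]. The main new step is the exact solution of the one-sample minimax problem over all inputs (Lemmas 2–4).

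Below, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, $z^+=\max\{z,0\}$, and $\operatorname{sgn}0=0$.

## 2. Preliminaries

### 2.1. Some supporting lemmas

Fix $\rho>0$, $\varsigma\in\mathbb R$ and $h>0$, and put
$$b=\varsigma^2/4,\qquad \mu=\sqrt{b+\rho},\qquad \lambda=\varsigma/2+\mu>0 .$$
Let $s_\pm$ solve $\ddot s_\pm=(b\pm\rho)s_\pm$ with $s_\pm(0)=0$ and $\dot s_\pm(0)=1$. Thus $s_+(t)=\sinh(\mu t)/\mu$. Set $\kappa=\dot s_+(h)/s_+(h)>\mu$.

The ratio $\dot s_-/s_-$ decreases from $+\infty$, stays below $\dot s_+/s_+$, and tends to $-\infty$ at the first positive zero of $s_-$, if there is one. Hence it first equals $\kappa$ at some $\tau\in(0,h)$. Using $\dot s_\pm^2-(b\pm\rho)s_\pm^2=1$, we have
$$\dot s_-\ge\kappa s_->0\ \text{ on }(0,\tau],\qquad s_-(\tau)^{-2}=2\rho+s_+(h)^{-2}.\tag{1}$$
Define
$$W_0=\frac{s_+(h-\tau)}{s_-(\tau)},\qquad m(h)=\tfrac12e^{\varsigma h/2}W_0,\qquad I(h)=\lambda h-\ln m(h).\tag{2}$$
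The substitution $x=e^{\varsigma t/2}w$ turns $\ddot x=\varsigma\dot x+a(t)x$ into
$$\ddot w=(b+a(t))w.\tag{3}$$

**Lemma 1.** (i) $s_+(\tau)\le2s_-(\tau)$. (ii) $I(h)\ge\ln2$. (iii) If $m(h)\le1$, then $s_->0$ on $(0,h]$.

*Proof.* (i) If $b\ge\rho$, then $\tau\le s_-(\tau)\le(2\rho)^{-1/2}$. If $b<\rho$, then $\tau\le s_-(\tau)/\dot s_-(\tau)<1/\mu$. In both cases $\rho\tau^2\le1$. Euler's product for the sine gives
$$\frac{s_+(\tau)}{s_-(\tau)}=\prod_{k\ge1}\Big(1+\frac{2\rho\tau^2}{\pi^2k^2+(b-\rho)\tau^2}\Big)\le\exp\sum_{k\ge1}\frac1{4k^2}<2 .$$

(ii) By (1), $me^{-\lambda h}\le\frac12e^{-\mu h}\sqrt{1+2\rho s_+(h)^2}\le\frac12e^{-\mu h}\sqrt{\cosh2\mu h}\le\frac12$.

(iii) Suppose that $s_-$ vanishes in $(0,h]$. Then $b<\rho$ and $h\ge\pi/\nu$, where $\nu=\sqrt{\rho-b}$. Rescale time so that $\rho=1$, and write $\mu=\sqrt2\cos\vartheta$ and $\nu=\sqrt2\sin\vartheta$ with $\vartheta\in(0,\pi/4]$.

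Since $\tan\nu\tau=\nu/\kappa<\tan\vartheta$, we have
$$s_-(\tau)<1/\sqrt2,\qquad \mu\tau<\vartheta\cot\vartheta,\qquad \mu(h-\tau)\ge3\pi/4 .$$
Also $\lambda\ge1/(\mu+\sqrt b)$. Substitution in (2) gives
$$\ln m\ge\frac{\pi}{Q}-F-0.011,\qquad Q=\sqrt{1-b}\,\big(\sqrt{1+b}+\sqrt b\big),\quad F=\vartheta\cot\vartheta+\ln(4\cos\vartheta).$$
The function $F$ decreases in $\vartheta$, and $Q^2\le\frac32(1-b)(1+3b)\le2$.

If $b\le0.6$, then $\tan\vartheta\ge1/2$, so $F<2.203$, while $\pi/Q>2.221$. If $b\ge0.6$, then $Q\le1.29$, so $\pi/Q>2.43$, while $F\le1+\ln4<2.39$. In both cases $m>1$. ∎

**Lemma 2.** Let $w$ solve (3), with $a$ measurable and $|a|\le\rho$.

(i) Suppose $w(0),\dot w(0)\ge0$, and let $w_\pm$ be the solutions for $a\equiv\pm\rho$ with the same initial data. If $s_-$ and $w_-$ are positive on $(0,T]$, then $w_-\le w\le w_+$ on $[0,T]$.

(ii) If $s_->0$ on $(0,h]$, $w(0)=0$ and $\dot w(0)=1$, then $0\le\kappa w(h)-\dot w(h)\le W_0$.

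*Proof.* Part (i) is Sturm's comparison. Variation of constants gives
$$w=w_-+\int_0^ts_-(t-t')(\rho+a)w\,dt'=w_+-\int_0^ts_+(t-t')(\rho-a)w\,dt'.$$
The first formula rules out a first zero of $w$ in $(0,T]$, and both bounds follow.

For (ii), the lower bound follows from
$$(\dot s_+w-s_+\dot w)'=(\rho-a)s_+w\ge0.\tag{4}$$
For the upper bound, let $p(t)=s_-(t-h+\tau)$. On $[h-\tau,h]$ we have $(\dot pw-p\dot w)'=-(\rho+a)pw\le0$. Therefore
$$s_-(\tau)\big(\kappa w(h)-\dot w(h)\big)\le w(h-\tau)\le s_+(h-\tau).\tag{5}$$
∎

For $T\ge h$ put $\sigma=T-\tau$, where $\tau$ is still the number determined by $h$. Let $\varphi$ solve (3) with $\varphi(0)=0$, $\dot\varphi(0)=1$, $a=\rho$ on $[0,\sigma)$ and $a=-\rho$ on $[\sigma,T]$. By (1) and Lemma 2(i), $0<\varphi\le s_+$ on $(0,T]$. By (4),
$$W(T):=\frac{2\rho}{s_+(T)}\int_\sigma^Ts_+\varphi\,dt=\frac{\dot s_+(T)}{s_+(T)}\varphi(T)-\dot\varphi(T).\tag{6}$$

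**Lemma 3.** Both $W(T)$ and $s_+(\sigma)/s_-(\tau)$ are at least $e^{\mu(T-h)}W_0$, with equality at $T=h$.

*Proof.* For $T=h$ and $w=\varphi$, both inequalities in (5) are equalities. It remains to check monotonicity in $\sigma$.

The function $e^{-\mu\sigma}s_+(\sigma)$ is increasing. For $t\in[0,\tau]$, the ratio $s_+(\sigma+t)/s_+(\sigma+\tau)$ is nondecreasing in $\sigma$ because $\coth$ decreases. By (1), so is
$$2\mu e^{-\mu\sigma}\varphi(\sigma+t)=(\dot s_-+\mu s_-)(t)-e^{-2\mu\sigma}(\dot s_--\mu s_-)(t).$$
Integrating the product over $t$ shows that $e^{-\mu T}W(T)$ is nondecreasing. ∎

### 2.2. Graph theory

The network is a fixed digraph on $\{0,1,\dots,N\}$, where node $0$ is the leader. An edge $j\to i$ means that $i$ hears the broadcasts of $j$. The graph is *rooted* if every follower is reachable from the leader. This includes every connected undirected follower graph with at least one informed agent.

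### 2.3. Problem formulation

The agents obey
$$\dot x_i=v_i,\qquad \dot v_i=\varsigma v_i+g(t,x_i)+u_i,\qquad x_i\in\mathbb R^n,\quad i=0,\dots,N,\quad u_0=0.\tag{7}$$

**Assumption 1.** The numbers $\varsigma$ and $\rho$ are known, and $g$ is unknown. It is measurable in $t$, $g(\cdot,0)$ is locally bounded, and $\|g(t,x)-g(t,y)\|\le\rho\|x-y\|$.

**Assumption 2.** At an *event*, an agent broadcasts its current position and nothing else. Delivery is immediate, and receivers can distinguish senders. The leader is *passive*: its events are scheduled in advance, or requested by followers on the basis of what they have observed.

A *protocol* is a deterministic causal rule for the inputs and the events. For each admissible $g$ and each initial state it must produce a unique closed-loop solution with locally integrable inputs. It is *fully distributed* if each agent uses only local data and the same rule serves all $N$ and all rooted graphs.

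**Definition 1.** Let $0<R\le1/h$. An agent *meets the budget $(h,R)$* if, along every closed-loop solution, its events are at least $h$ apart and their number in $[0,t]$ is at most $Rt+B$. The constant $B$ may depend on the solution.

**Definition 2.** A protocol *achieves consensus* if
$$E(t)=\sum_{i=1}^N\big(\|x_i-x_0\|+\|v_i-v_0\|\big)\to0$$
for every admissible $g$ and every initial state. It has *exponent $\gamma$* if always $E(t)=O(e^{-\gamma t})$.

*Remark 1.* Passivity is what makes "position-only" meaningful. Otherwise the leader could choose a homeomorphism $\Psi:\mathbb R\to(0,1)$ and fire when $t-kT=\Psi(v_0(t))$. The timing would then transmit its exact velocity. The value of such timing information is studied in [15].

## 3. Main results

The protocol has two modules, one for the events and one for the control. Section 3.3 proves what it achieves, and Section 3.4 bounds what any protocol can achieve.

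### 3.1. The event module

Choose an integer $M\ge1$ and put
$$P=(M+1)/R,\qquad L=P-Mh\ge h .$$
A *cycle* consists of $M+1$ events spaced $h$ apart, followed by a silence of length $L$. The workflow is as follows.

1. The leader starts repeating cycles at time $0$.
2. Follower $i$ stays silent, with $u_i=0$, until it first hears a broadcast. It adopts the sender as its *parent*, breaking ties arbitrarily, and ignores all other agents afterwards.
3. After a further time $h$, it starts repeating cycles itself.

Every agent meets the budget $(h,R)$. On a rooted graph every follower starts in finite time, and later than its parent. The parent relation is therefore a spanning tree rooted at the leader. Each follower hears its parent's first event, so it knows where each message lies in the cycle.

### 3.2. The consensus control module

Let $t_0,\dots,t_M$ be the events of one cycle of the parent $p$ of follower $i$. At $t_j$ the follower forms $y_j=x_i(t_j)-x_p(t_j)$ and an estimate $\hat v_j$ of the relative velocity. Always $\hat v_0=0$.

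For $n=1$, put $\alpha_\pm=e^{\varsigma h/2}s_\pm(h)$ and $K=\kappa+\varsigma/2$. The estimate is
$$\hat v_j=Ky_j-m^jr\operatorname{sgn}y_j,\qquad r=|y_1|/\alpha_-,\qquad 1\le j\le M.\tag{8}$$

For $n\ge2$, put $S(t)=e^{\varsigma t/2}s_+(t)$, $q(t)=\int_0^te^{\varsigma t'}dt'$ and $\bar K=\dot q(h)/q(h)$. The estimate is $\hat v_j=\bar Ky_j$ for $j\ge1$. The associated constants are
$$\bar m=\dot S(h)-\bar KS(h)=\frac{\rho}{q(h)}\int_0^he^{\varsigma(h-t)}q(t)S(t)\,dt,\qquad \bar I(h)=\lambda h-\ln\bar m.\tag{9}$$
The two expressions for $\bar m$ agree by the Wronskian identity in Step 2 below.

Choose $0<\varepsilon\le\min\{h,1\}$. Let $\zeta_j$ be the cubic polynomial with value $y_j$ and derivative $\hat v_j$ at $t_j$, and with value and derivative zero at $t_j+\varepsilon$. Extend it by zero after $t_j+\varepsilon$. Until the parent's next event, apply
$$u_i=\ddot\zeta_j-\varsigma\dot\zeta_j .\tag{10}$$

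The follower thus moves quickly onto its estimate of the parent's state and then coasts. While it coasts, its own motion serves as a model of the unknown force.

### 3.3. Consensus analysis

**Theorem 1.** Let Assumptions 1 and 2 hold. Suppose that $0<\gamma<R\,I(h)-\lambda$ if $n=1$, or that $0<\gamma<R\,\bar I(h)-\lambda$ if $n\ge2$. Then $M$ and $\varepsilon$ can be chosen, independently of $g$, $N$ and the graph, so that the protocol achieves consensus with exponent $\gamma$ on every rooted graph.

Moreover, suppose that disturbances $d_i$ are added to the accelerations and errors to the samples $y_j$, all of size at most $\Delta(t)$ at time $t$. Then
$$E(t)+\sum_i\|u_i(t)\|\le C\Big(e^{-\gamma t}E(0)+\sup_{t'\le t}e^{-\gamma(t-t')}\Delta(t')\Big),\tag{11}$$
where $C$ may depend on the graph but not on $g$.

*Proof.* When $n\ge2$, read $\bar m,\bar I$ for $m,I$. Since $R\le1/h$, the hypothesis gives $m<1$. For $n=1$, Lemma 1(iii) then gives $s_->0$ on $(0,h]$, so $\alpha_->0$ and Lemma 2(ii) applies.

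*Step 1: one link during one cycle.* Put $\tilde x=x_i-x_p$ and $t_{M+1}=t_0+P$. By Assumption 1,
$$\ddot{\tilde x}=\varsigma\dot{\tilde x}+A(t)\tilde x+u_i+d,\qquad\|A(t)\|\le\rho,\qquad d=d_i-d_p-u_p .$$
Let $D$ bound $d$ and the sample errors during the cycle. Define
$$Z=\|\tilde x(t_0)\|+\|\dot{\tilde x}(t_0)\|,\qquad \omega_j=\dot{\tilde x}(t_j)-\hat v_j,$$
$$Y=\max_j(\|y_j\|+\|\hat v_j\|),\qquad \eta=\varepsilon Y+D .$$
In Steps 1–3, $C$ and the constants in $O(\cdot)$ depend only on $\rho,\varsigma,h,M,L$. In particular, they do not depend on $\varepsilon$.

On $[t_j,t_{j+1}]$ the function $\tilde x-\zeta_j$ solves $\ddot x=\varsigma\dot x+Ax+A\zeta_j+d$. Its initial position is $O(D)$, and its initial velocity is $\omega_j$. Also $\int\|\zeta_j\|\le\varepsilon Y$.

Let $X_j$ solve $\ddot X_j=\varsigma\dot X_j+AX_j$ with initial data $(0,\omega_j)$ at $t_j$. Gronwall's inequality gives
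$$(\tilde x,\dot{\tilde x})(t_{j+1})=(X_j,\dot X_j)(t_{j+1})+O(\eta).\tag{12}$$
Shift $t_j$ to $0$. We have $X_j=q\omega_j+\int_0^tq(t-t')AX_j\,dt'$, and $S$ satisfies the same equation with $\omega_j=1$ and $A=\rho$. Since $q,\dot q\ge0$, comparison yields
$$\|X_j(t)\|\le S(t)\|\omega_j\|,\qquad\|\dot X_j(t)\|\le\dot S(t)\|\omega_j\|.\tag{13}$$

*Step 2: contraction during the burst.* We claim that
$$\|\omega_j\|\le c_0m^jZ+C\eta,\qquad0\le j\le M,\tag{14}$$
where $c_0$ depends only on $\rho,\varsigma,h$.

Let $n\ge2$. The Wronskian $\Omega=q\dot X_j-\dot qX_j$ satisfies $\dot\Omega=\varsigma\Omega+qAX_j$. By (9) and (13),
$$\|\dot X_j(h)-\bar KX_j(h)\|\le\bar m\|\omega_j\| .$$
Together with (12), this gives (14) with $c_0=1$.

Let $n=1$. By Lemma 2 and (12), there are $\alpha\in[\alpha_-,\alpha_+]$ and $\vartheta\in[0,1]$, depending on $j\ge1$, such that
$$y_j=\alpha\,\omega_{j-1}+O(\eta),\qquad \omega_j=m\big(m^{j-1}r\operatorname{sgn}y_j-2\vartheta\,\omega_{j-1}\big)+O(\eta).$$
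If $y_j\omega_{j-1}>0$, the bracket has modulus at most $m^{j-1}r+2(|\omega_{j-1}|-m^{j-1}r)^+$. Otherwise the first relation forces $\omega_{j-1}=O(\eta)$. In either case
$$(|\omega_j|-m^jr)^+\le2m\,(|\omega_{j-1}|-m^{j-1}r)^++C\eta .$$
The first relation with $j=1$ gives
$$|\omega_0|-C\eta\le r\le(\alpha_+/\alpha_-)|\omega_0|+C\eta .$$
Induction on $j$ proves (14) with $c_0=\alpha_+/\alpha_-$.

*Step 3: contraction over the cycle.* Let $Z'$ be the value of $Z$ for the next cycle. The sum $S+\dot S$ is at most a constant multiple of $e^{\lambda t}$. Hence (12)–(14) give
$$Z'\le c\,m^Me^{\lambda L}Z+C\eta,$$
where $c$ depends only on $\rho,\varsigma,h$. The choice of $P$ and $L$ gives
$$m^Me^{\lambda L}=e^{\lambda P-MI}=e^{I}e^{-(RI-\lambda)P}.$$
Fix $M$ so large that $c\,m^Me^{\lambda L}\le\frac14e^{-\gamma P}$.

By (12)–(14) and the definition of $\hat v_j$, we have $Y\le C(Z+\eta)$. For small $\varepsilon$ this implies $\eta\le C(\varepsilon Z+D)$. Decreasing $\varepsilon$ further, we obtain
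$$Z'\le\tfrac12e^{-\gamma P}Z+CD.\tag{15}$$

*Step 4: the network.* Now $M$ and $\varepsilon$ are fixed. Within a cycle, $\|\tilde x\|+\|\dot{\tilde x}\|+\|u_i\|\le C(Z+D)$. By causality, only perturbations up to the current time need be counted in this bound.

Iterate (15), and use Gronwall's inequality before the first reception. This bounds $\|\tilde x\|+\|\dot{\tilde x}\|+\|u_i\|$ by the right side of (11), with $\Delta+\|u_p\|$ in place of $\Delta$. Since $u_0=0$, induction along the spanning tree proves (11). ∎

*Remark 2.* The rate and the exponent do not depend on the graph, but the transient may. The inputs are short, strong pulses, and the constant in (11) can grow exponentially with the depth of the tree.

### 3.4. Limits on the event rate

A follower might try to learn more by moving in some elaborate way between samples. The next lemma handles all inputs at once. It produces a whole interval of velocities that give the same next sample.

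Fix $T\ge h$, $\sigma=T-\tau$ and $r>0$. Consider
$$\ddot z=(b+a_0(t))z+\theta\psi(t,z)+U(t),\qquad z(0)=z_0,\quad\dot z(0)=z_1+\xi,\tag{16}$$
with $\theta\in[0,1]$, under the following conditions:

- $U$ is integrable, and $a_0$ and $\psi$ are measurable in $t$;
- $\psi\ge0$ and $\psi(t,0)=0$;
- for $t<\sigma$, $\psi=0$ and $a_0\ge0$;
- $z\mapsto a_0(t)z+\theta\psi(t,z)$ is $\rho$-Lipschitz for each $\theta$.

Let $\varphi_0$ solve (3) with $a=a_0$, $\varphi_0(0)=0$ and $\dot\varphi_0(0)=1$.

**Lemma 4.** For each $\xi_0\in(-r,r]$ there are $\bar\theta\in(0,1]$ and a continuous map $\xi:[0,\bar\theta]\to[-r,r]$ with $\xi(0)=\xi_0$ such that the corresponding solutions $z^\theta$ of (16) have the following properties.

(i) They all take the same value at $T$.

(ii) Their velocities at $T$ fill a compact interval of length
$$\ell\ge\min\Big\{\frac1{s_+(T)}\int_\sigma^Ts_+(t)\,\psi(t,z^0(t))\,dt,\ \frac{(\xi_0+r)\varphi_0(\sigma)}{s_+(\tau)}\Big\}.\tag{17}$$

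(iii) Each of them satisfies $\max_{[\sigma,T]}|z^\theta|\ge c\ell$, where $c>0$ depends only on $\rho,\varsigma,h$.

*Proof.* Call $a$ *allowed* if $|a|\le\rho$ and $a=a_0$ on $[0,\sigma)$. For such $a$, let $\chi$ solve (3) with $\chi(0)=0$ and $\dot\chi(0)=1$. Then $\chi(\sigma)$ and $\dot\chi(\sigma)$ are positive and do not depend on $a$. By (1) and Lemma 2(i), $\chi>0$ on $(0,T]$, and for $t\in[\sigma,T]$,
$$\chi(t)\le\chi(\sigma)\dot s_+(\tau)+\dot\chi(\sigma)s_+(\tau),\qquad\chi(T)\ge\chi(\sigma)\dot s_-(\tau)+\dot\chi(\sigma)s_-(\tau).\tag{18}$$

For fixed $\theta$, the difference of two solutions of (16) solves (3) with an allowed $a$. So $\xi\mapsto z(T)$ is an increasing bijection of $\mathbb R$, bi-Lipschitz uniformly in $\theta$. There is therefore a unique continuous $\xi(\theta)$ on $[0,1]$ with $\xi(0)=\xi_0$ that keeps $z(T)$ constant.

For two parameters $\theta,\theta'$, the difference $\delta=z^{\theta'}-z^\theta$ vanishes at $0$ and $T$. For some allowed $a$ it satisfies
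$$\ddot\delta=(b+a)\delta+(\theta'-\theta)\psi(t,z^\theta),\qquad(\chi\dot\delta-\dot\chi\delta)'=(\theta'-\theta)\chi\,\psi(t,z^\theta).\tag{19}$$

Take $\theta=0$. By (19), $\delta/\chi$ is nondecreasing. It vanishes at $T$, so $\delta\le0$ and $\xi(\theta')\le\xi_0$. Since $a\le\rho$, it follows that
$$\ddot\delta-\mu^2\delta\ge\theta'\psi(t,z^0)\ge0.\tag{20}$$
Let $\bar\theta$ be the first parameter at which $\xi=-r$, or $1$ if there is none. Then $\xi([0,\bar\theta])\subset[-r,r]$, and (i) holds.

Now take $\theta'=\bar\theta$. If $\bar\theta=1$, multiply (20) by $s_+(t)$ and integrate over $[0,T]$. This shows that $\dot\delta(T)$ is at least the first term in (17).

If $\bar\theta<1$, then $\delta(\sigma)=-(\xi_0+r)\varphi_0(\sigma)$. Multiply (20) by $s_+(t-\sigma)$ and integrate over $[\sigma,T]$. This gives $s_+(\tau)\dot\delta(T)+\delta(\sigma)\ge0$, so $\dot\delta(T)$ is at least the second term. Continuity in $\theta$ proves (ii).

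For (iii), fix $\theta\in[0,\bar\theta]$ and choose $\theta'\in[0,\bar\theta]$ with $|\dot\delta(T)|\ge\ell/2$. Integrating (19) gives
$$\chi(T)\,\ell/2\le\int_\sigma^T\chi\,\psi(t,z^\theta)\,dt .$$
The claim follows from (18) and $\psi(t,z)\le2\rho|z|$. ∎

**Theorem 2.** Let Assumptions 1 and 2 hold, with any $n\ge1$. Consider any protocol under which the leader meets the budget $(h,R)$. The followers may know the graph, measure their own states continuously, and share all their information without restriction. Then there are an admissible $g$ and an initial state for which
$$\limsup_{t\to\infty}e^{\Gamma t}\,\|x_1(t)-x_0(t)\|>0,$$
in each of the following cases:

(a) $N=1$ and $\Gamma=R\,I(h)-\lambda$;

(b) $N$ is arbitrary, $\beta\in(0,1)$, and $\Gamma=R\big(I(h)+\ln\frac{8N}{1-\beta}\big)-\beta\lambda$.

*Proof.* We let $g$ depend on and act on the first coordinate only, so we may take $n=1$. In case (a), put $\beta=1$, $J=I(h)$ and $g_0=0$. In case (b), put $J=I(h)+\ln\frac{8N}{1-\beta}$ and $g_0(t,x)=\beta\rho x$. Then $\Gamma=RJ-\beta\lambda$, and $J>0$ by Lemma 1(ii).

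Write $\mu_\beta=\sqrt{b+\beta\rho}$. Concavity of the square root gives $\varsigma/2+\mu_\beta\ge\beta\lambda$.

*Step 1: indistinguishable scenarios.* Fix the followers' initial states. Every $g$ used below agrees with $g_0$ at every follower's position at all times. By causality and determinism, the followers' trajectories and the leader's event times $t_0<t_1<\cdots$ then depend only on the preceding samples of $x_0$.

We construct these samples together with compact intervals $V_k$ of half-length $r_k>0$. Each point of $V_k$ will equal $v_0(t_k)$ in some scenario that produces the chosen samples up to $t_k$.

Take $g=g_0$ before $t_0$. Solving backwards, choose the leader's initial states so that $x_0(t_0)=0$ and $V_0=[-1,1]$.

Suppose that at some stage no further event occurs. Continue with $g=\rho(x-x_1(t))$ in case (a), and with $g=g_0$ in case (b). Two leader trajectories with the same position and different velocities then separate at least as fast as a multiple of $e^{\beta\lambda t}$. The follower's trajectory is the same for both, so one of them proves the theorem.

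We may thus assume that $T=t_{k+1}-t_k$ is finite. It is at least $h$, and it is already determined at $t_k$, as are the followers' trajectories up to $t_{k+1}$.

Shift $t_k$ to $0$ and put $z=e^{-\varsigma t/2}(x_0-x_1)$. If $G(t,\cdot)$ is $\rho$-Lipschitz and $G(t,0)=0$, then
$$g(t,x)=g_0(t,x_1(t))+e^{\varsigma t/2}G\big(t,e^{-\varsigma t/2}(x-x_1(t))\big)$$
is admissible. Taking $G=a_0z+\theta\psi$ yields (16) with $U=-e^{-\varsigma t/2}u_1$ and $|\xi|\le r_k$. Lemma 4 then provides the next sample and an interval $V_{k+1}$ with $2r_{k+1}=e^{\varsigma T/2}\ell$. We show next that
$$r_{k+1}\ge r_k\,e^{\beta\lambda T-J}.\tag{21}$$

*Step 2: case (a).* Take $a_0=\rho$ on $[0,\sigma)$. On $[\sigma,T]$ take $a_0=-\rho$ and $\psi=2\rho z^+$. Then $\varphi_0=\varphi$.

Let $p$ be the solution of (16) for $\theta=\xi=0$. Replacing $z$ by $-z$ if necessary, assume $\int_\sigma^Ts_+p\,dt\ge0$. Choose $\xi_0=r_k$. Then $z^0=p+r_k\varphi$ and $\psi(t,z^0)\ge2\rho z^0$ on $[\sigma,T]$.

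By (6), the first term of (17) is at least $r_kW(T)$. By Lemma 1(i), the second is at least $r_ks_+(\sigma)/s_-(\tau)$. Lemma 3 gives $\ell\ge r_ke^{\mu(T-h)}W_0$, which is (21).

*Step 3: case (b).* Let
$$\Sigma(t)=\{e^{-\varsigma t/2}(x_i(t)-x_1(t)):1\le i\le N\},$$
a set containing $0$. Take $a_0\equiv\beta\rho$, and $\psi=(1-\beta)\rho\operatorname{dist}(z,\Sigma(t))$ on $[\sigma,T]$. The resulting $g$ agrees with $g_0$ at all followers. On $[0,T]$,
$$\varphi_0(t)=e^{\mu_\beta t}\int_0^te^{-2\mu_\beta t'}dt'\ \ge\ e^{-(\mu-\mu_\beta)T}s_+(t)\ \ge\ e^{-(\mu-\mu_\beta)T}\varphi(t).$$

On an interval of length $l$, the points within distance $x$ of a given $N$-point set have measure at most $2Nx$. So the mean distance to that set is at least $l/(4N)$.

As $\xi_0$ ranges over $[0,r_k]$, the point $z^0(t)$ sweeps an interval of length $r_k\varphi_0(t)$ at constant speed. Averaging over $\xi_0$, we find a value for which the first term of (17) is at least
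$$\frac{1-\beta}{8N}\,e^{-(\mu-\mu_\beta)T}\,r_kW(T).$$
By Lemma 1(i), the second term is at least $\frac12e^{-(\mu-\mu_\beta)T}r_ks_+(\sigma)/s_-(\tau)$. Lemma 3 again gives (21).

*Step 4: a single bad scenario.* At stage $k$, the leader's initial and final velocities are continuous functions of $\theta_k\in[0,\bar\theta_k]$. The initial velocity lies in $V_k$, and the final velocity covers $V_{k+1}$.

Working backwards, any finite number of consecutive stages can be joined with matching velocities. By compactness of $\prod_k[0,\bar\theta_k]$, one sequence $(\theta_k)$ joins all of them. It defines one admissible $g$ and one initial state.

The budget holds along this solution, so $k\le Rt_k+B$. By (21),
$$r_k\ge e^{\beta\lambda(t_k-t_0)-kJ}\ge c'e^{-\Gamma t_k}$$
for some $c'>0$. By Lemma 4(iii), $|x_1-x_0|\ge c''r_k$ somewhere in $[t_k-\tau,t_k]$ for every $k\ge1$, with $c''>0$ independent of $k$. ∎

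Combining the two theorems gives the event-rate theorem.

**Theorem 3.** Let Assumptions 1 and 2 hold.

(i) For $n=1$, a fully distributed protocol that achieves consensus with all agents meeting the budget $(h,R)$ exists **if and only if**
$$R\,I(h)>\lambda .$$
In that case the supremum of the achievable exponents is $R\,I(h)-\lambda$.

(ii) The equation $m(h^*)=1$ has a unique positive root. For $n=1$, fully distributed consensus with $h$-periodic broadcasts is possible if and only if $h<h^*$.

(iii) Fix any $n$ and any rooted graph. As $h\to0$, the infimum of the rates $R$ that permit consensus is
$$(1+o(1))\,\frac{\lambda}{2\ln(1/h)} .$$
This holds both for the protocol of Theorem 1 and for the best centralized protocol in which only the leader is subject to the budget.

*Proof.* (i) Sufficiency is Theorem 1. A fully distributed protocol must work for $N=1$, so Theorem 2(a) gives necessity and the bound on the exponent. This includes the boundary case $RI=\lambda$.

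(ii) Let $T>h$ with $s_->0$ on $(0,T]$. Apply Lemma 2(ii), with $T$ in place of $h$, to $\varphi$. With (6) and Lemma 3, this gives $m(T)\ge e^{\lambda(T-h)}m(h)$.

So the continuous function $m$ increases strictly up to the first zero of $s_-$, and is unbounded if there is no such zero. From that zero on, $m>1$ by Lemma 1(iii). Since $m(0^+)=0$ by (6), the root exists and is unique. For $R=1/h$ the protocol is periodic, and $RI>\lambda$ means $m<1$. Now apply Theorems 1 and 2(a).

(iii) By (1), $\tau/h\to1$. Then (6) and (9) give $m\sim\bar m\sim\rho h^2/3$. Hence $I$ and $\bar I$ both equal $\ln\frac{3}{\rho h^2}+o(1)$. Theorem 1 gives the upper bound. For the lower bound, apply Theorem 2(b), let $h\to0$, and then let $\beta\to1$. ∎

*Remark 3.* In (i), the uncertainty about the leader grows at $\lambda$ nats per unit time, and each event removes at most $I(h)$ nats. The lower bound allows the followers any triggering rule, while the protocol approaches it with a fixed schedule. In the worst case, the saving over periodic sampling therefore comes entirely from clustering the events.

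*Remark 4.* Necessity in (i) refers to protocols that must serve every rooted graph. On a particular graph, several followers may probe $g$ at different points and pool what they find. Theorem 2(b) bounds this benefit by a term logarithmic in $N$; I do not claim that this term is sharp.

## 4. Numerical results

The figures below are evaluations of the formulas above, not simulations. For $\varsigma=0$, put $H=\sqrt\rho\,h$ and $\phi=\arctan\tanh H$. Then
$$\lambda=\sqrt\rho,\qquad m=\frac{\sinh(H-\phi)}{2\sin\phi},\qquad\bar m=\cosh H-\frac{\sinh H}{H}.$$

The critical period for scalar positions is given by $\sqrt\rho\,h^*\approx1.890$. Periodic broadcasting thus requires a rate above approximately $0.529\sqrt\rho$. For vector positions, it succeeds when $H<1.543$, and no fully distributed protocol succeeds when $H\ge1.890$.

The table shows what bursts save. Rates are in units of $\sqrt\rho$.

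| $H$ | $m$ | $I$ | Critical rate, $n=1$ | Rates above this suffice, $n\ge2$ |
|---|---|---|---|---|
| 1 | 0.2940 | 2.224 | 0.450 | 0.500 |
| 0.5 | 0.0801 | 3.025 | 0.331 | 0.338 |
| 0.1 | 0.00333 | 5.805 | 0.172 | 0.172 |
| 0.01 | $3.33\times10^{-5}$ | 10.319 | 0.097 | 0.097 |

The fourth column is also a lower bound for fully distributed protocols when $n\ge2$. The remaining gap for vector positions is therefore small.

The pendulums simulated in [6] belong to the class with $\rho=2.45$ and $\varsigma=-0.1$. For this class, $\lambda\approx1.516$ and $h^*\approx1.24$ s. With a minimum gap of $10$ ms, $I\approx9.43$. One broadcast per agent every $6.2$ s on average then suffices on any rooted graph, while one every $6.3$ s is insufficient for any fully distributed protocol on this class.

## 5. Conclusion

For scalar second-order agents with an unknown time-varying Lipschitz force and a passive leader, deterministic fully distributed consensus from position broadcasts is possible exactly when $R\,I(h)>\lambda$. Bursts of events and an explicit velocity estimate approach the best decay exponent on every rooted graph. In any dimension and on any fixed rooted graph, the rate is asymptotically optimal as $h\to0$, even against centralized control. The exact constant for vector positions, the exact benefit of cooperation on a given graph, and the effect of input constraints remain open.
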